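# An inverse theorem for Kruskal's condition in Candecomp/Parafac when ranks and k-ranks coincide

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a Candecomp/Parafac solution with $r$ components whose component matrices have ranks $I\le J\le K$, equal to their k-ranks. Kruskal's condition for uniqueness says that $g=2r+1-(I+J+K)$ is negative. Stegeman and Ten Berge showed, by two examples with $g=0$, that this condition is not necessary. We study which solutions fail to be unique. If $g\ge0$ and $r-K\ge1600(g+1)$, then all but at most $23g$ components of a nonunique solution lie on one algebraic curve, of genus at most $g$ and of degrees at most $I-1+g$, $J-1+g$ and $K-1+g$. The genus and degree bounds are attained over the complex numbers, and the hypothesis on $r-K$ is optimal up to the constant. For $g=0$ and $I\ge2$ we give a necessary and sufficient condition for uniqueness, with no hypothesis on $r-K$.

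*Keywords:* Candecomp; Parafac; Three-way arrays; Uniqueness; k-rank; Algebraic curves

## 1. Introduction

In Candecomp/Parafac (CP), due to Carroll and Chang (1970) and Harshman (1970), the fitted slices of a three-way array have the form

$$\mathbf X_k=\mathbf A\mathbf C_k\mathbf B'. \tag{1}$$

Here $\mathbf A,\mathbf B,\mathbf C$ have columns $\mathbf a_s,\mathbf b_s,\mathbf c_s$, $s=1,\dots,r$, and $\mathbf C_k$ has row $k$ of $\mathbf C$ on its diagonal. The solution is *essentially unique*, or briefly unique, if every solution of (1) with $r$ components consists of the same terms $\mathbf a_s\otimes\mathbf b_s\otimes\mathbf c_s$.

Ten Berge and Sidiropoulos (2002) conjectured that the sufficient condition of Kruskal (1977) becomes necessary when the ranks of the three matrices equal their k-ranks. Stegeman and Ten Berge (2006) refuted this with a special $3\times3\times5$ array with $r=5$, and with almost all $3\times4\times6$ arrays with $r=6$. In the present paper we treat every solution in which ranks and k-ranks coincide, in two ranges. If Kruskal's bound is missed by one, as in both examples, we determine exactly when uniqueness holds. If it is missed by at most a small fixed fraction of the smallest nullity of the three matrices, we show that uniqueness can fail only when nearly all components lie on a curve of low genus and degree.

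## 2. Kruskal's condition and its failure

The k-rank of a matrix is the largest $m$ for which any $m$ of its columns are independent. Throughout, $\mathbf A,\mathbf B,\mathbf C$ are real or complex, and their ranks $2\le I\le J\le K$ equal their k-ranks. Put

$$g=2r+1-(I+J+K). \tag{2}$$

Kruskal proved uniqueness for $g<0$, and Derksen (2013) showed that this bound is sharp. We assume $g\ge0$.

Much is known about random solutions far beyond Kruskal's bound (Chiantini and Ottaviani, 2012; Chiantini et al., 2014), but generic uniqueness does not identify the exceptions. For a given solution, the criterion of Lovitz and Petrov (2023) needs the ranks to sum to at least $2r+2$, so it does not apply here. The criteria of Domanov and De Lathauwer (2013, 2017) can apply, but they do not describe the nonunique solutions. Jiang and Sidiropoulos (2004) characterized uniqueness for $K=r$ through a system of quadratic equations. Curves are known to cause nonuniqueness in particular cases: elliptic curves for $4\times4\times4$ arrays with $r=6$ (Chiantini and Ottaviani, 2012), and rational curves for symmetric four-way arrays just beyond Kruskal's bound (Angelini et al., 2018).

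In all our results $I+J\ge r+1$. The column spaces of $\mathbf A,\mathbf B,\mathbf C$ are then spanned by the fibers of the array, and contain the columns of every decomposition with the fewest terms. We may therefore take the matrices to have $I$, $J$ and $K$ rows, and view their columns as points of projective space. A curve is *nondegenerate* if it lies in no hyperplane. Our main result is the following.

**Theorem 1.** *Suppose that ranks and k-ranks coincide, $g\ge0$, and*

$$r-K\ge1600(g+1). \tag{3}$$

*If the solution is not unique, then there are a smooth irreducible complex projective curve $Y$ of genus at most $g$ and maps*

$$\alpha:Y\to\mathbb P^{I-1},\qquad\beta:Y\to\mathbb P^{J-1},\qquad\gamma:Y\to\mathbb P^{K-1}$$

*with the following properties.*

*(i) They are birational onto nondegenerate curves of degrees at most $I-1+g$, $J-1+g$ and $K-1+g$.*

*(ii) For all but at most $23g$ indices $s$, some $p_s\in Y$ satisfies $(\alpha(p_s),\beta(p_s),\gamma(p_s))=(\mathbf a_s,\mathbf b_s,\mathbf c_s)$.*

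For $g=0$ we can remove (3) and obtain an equivalence. Products and powers of vectors are taken entrywise. We call $\mathbf A$ *Vandermonde on $x$* if $x$ has distinct entries and the row space of $\mathbf A$ has a basis $u,xu,\dots,x^{I-1}u$. The same term is used for $\mathbf B$ and $\mathbf C$. Let the rows of $\bar{\mathbf A}$ and $\bar{\mathbf B}$ be bases of the null spaces of $\mathbf A$ and $\mathbf B$.

**Theorem 2.** *Suppose that ranks and k-ranks coincide, $I\ge 2$ and $g=0$. Over either field the following holds.*

*(i) If $K<r$, the solution is nonunique if and only if $\mathbf A,\mathbf B,\mathbf C$ are Vandermonde on a common $x$. There are then infinitely many solutions.*

*(ii) If $K=r$, the solution is nonunique if and only if the linear system $\bar{\mathbf A}\operatorname{diag}(u)\bar{\mathbf B}'=\mathbf 0$ has a solution $u$ without zero entries.*

The proofs convert a second solution into a pair of subspaces whose product has small dimension. Mirandola and Zémor (2015) classified extremal pairs of this kind, and the Vandermonde argument in Section 4 is close to their Lemma 4.4. Obtaining a curve from the small square of a single subspace is the subject of Castelnuovo theory (Harris, 1982) and of the recent preprints arXiv:2612.14978 and arXiv:2612.22790. We need a version for two subspaces of very different sizes, and prove it in Section 5.

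## 3. Consequences of a second solution

Let $\mathcal A,\mathcal B,\mathcal C$ be the row spaces of the component matrices. The row space of a matrix whose rank and k-rank coincide is called *MDS*. A nonzero vector in an MDS space of dimension $m$ has at most $m-1$ zeros. For subspaces $\mathcal U,\mathcal W$, the product $\mathcal{UW}$ is the span of all $uw$ with $u\in\mathcal U$, $w\in\mathcal W$. The number of nonzero entries of $u$ is $\omega(u)$, and $\bullet$ denotes the Khatri–Rao product.

Sylvester's rank inequality gives

$$\operatorname{rank}(\mathbf B\operatorname{diag}(u)\mathbf C')\ge\min\{\omega(u),\,J,\,K,\,J+K-\omega(u)\}, \tag{4}$$

and likewise for any two MDS spaces. Next, let $\mathcal C$ be MDS of dimension $K$ and length $n$, and let $y$ have $m$ zeros. Restriction to these zeros annihilates $y\mathcal C$, so

$$\dim(\mathcal C+y\mathcal C)\ge\min(K,m)+\min(K,n-m)=K+\min\{m,n-m,K,n-K\}. \tag{5}$$

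**Lemma 1.** *Suppose that $r-K>g$ and the solution is not unique. For $1\le v\le I$, there is a $v$-dimensional $\mathcal V\subset\mathcal A$ whose vectors have at most $g$ common zeros, such that*

$$\dim\mathcal{VB}\le J+v-1+g,\qquad\dim\mathcal{VC}\le K+v-1+g.$$

*The same holds with the roles of the three matrices permuted.*

*Proof.* By (2), any two of $I,J,K$ sum to at least $r+2$. Let $(\mathbf A^*,\mathbf B^*,\mathbf C^*)$ be a different solution. By splitting a term if necessary, we may assume that it has no zero terms. By (4), $\mathbf B\bullet\mathbf C$ has full column rank, so $\mathbf A^*$ has rank $I$.

We use two known facts.

- When the pairwise sums of the k-ranks are at least $r+2$, a solution sharing one component matrix with the given one, up to order and scale of columns, is essentially the same (Domanov and De Lathauwer, 2013, Proposition 1.20).
- If $\omega(\mathbf A'f)\le\omega(\mathbf A^{*\prime}f)$ for every $f$ with $\omega(\mathbf A^{*\prime}f)\le r-I+1$, then $\mathbf A$ and $\mathbf A^*$ agree up to order and scale of columns. This is Kruskal's permutation lemma (see Stegeman and Sidiropoulos, 2007).

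Hence some $f$ satisfies $\omega(\mathbf A^{*\prime}f)\le r-I+1$ and $\omega(\mathbf A'f)>\omega(\mathbf A^{*\prime}f)$. The matrix

$$\mathbf B\operatorname{diag}(\mathbf A'f)\mathbf C'=\mathbf B^*\operatorname{diag}(\mathbf A^{*\prime}f)\mathbf C^{*\prime}$$

has rank at most $\omega(\mathbf A^{*\prime}f)$. This is smaller than the first three numbers in (4). Therefore $J+K-\omega(\mathbf A'f)\le r-I+1$, that is, $\omega(\mathbf A'f)\ge r-g$.

Choose $I-v$ columns of $\mathbf A^*$ annihilated by $f$, and a $v$-dimensional space $F\ni f$ annihilating them. Put $\mathcal V=\mathbf A'F$. Consider the vectors

$$\big((\mathbf A'f_1)(\mathbf B'f_2),\ (\mathbf A^{*\prime}f_1)(\mathbf B^{*\prime}f_2)\big)$$

of length $2r$, with $f_1\in F$ and $f_2$ arbitrary. They vanish in $I-v$ fixed positions of the second half. As both solutions give the same array, they are also annihilated by all $(\mathbf C'f_3,-\mathbf C^{*\prime}f_3)$. These are $I-v+K$ independent conditions. The span thus has dimension at most $2r-I-K+v=J+v-1+g$, and it projects onto $\mathcal{VB}$. The argument for $\mathcal{VC}$ is the same, and it applies equally to the other two modes. ∎

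## 4. Uniqueness for arrays with $I+J+K=2r+1$

*Proof of Theorem 2(i).* We first show that $\mathbf A$ is Vandermonde on $x$ whenever $x$ has distinct entries and $\dim(\mathcal A+x\mathcal A)\le I+1$. The successive requirements $xu\in\mathcal A,\dots,x^{I-1}u\in\mathcal A$ each impose at most one linear condition on $u\in\mathcal A$. So some $u\ne0$ meets all of them. If $u,\dots,x^{I-1}u$ were dependent, then $\omega(u)<I$ and their span would contain a unit vector. This is impossible in an MDS space with $I<r$. The same reasoning applies to $\mathbf B$ and $\mathbf C$. In particular, a component matrix of rank $r-1$ is Vandermonde on every $x$ with distinct entries.

Suppose the solution is not unique. By the last remark we may assume $I\le r-2$. Take $\mathcal V\subset\mathcal C$ from Lemma 1 with $v=2$. After division by one of its vectors without zeros, it is spanned by $1$ and some $x$. Every $x-\lambda1$ has at least $r-K+1\ge2$ nonzero entries. By (5) applied to $\mathcal A$, it has at most one zero. Hence $x$ has distinct entries, and $\mathbf A$ and $\mathbf B$ are Vandermonde on $x$. So is $\mathbf C$ if $K=r-1$.

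If $K\le r-2$, the same argument with $\mathcal V\subset\mathcal A$ makes $\mathbf B$ and $\mathbf C$ Vandermonde on some $\hat x$. Only one rational normal curve passes through $J+2$ points in general linear position in $\mathbb P^{J-1}$. Thus $\hat x$ is a fractional linear transform of $x$, and $\mathbf C$ is Vandermonde on $x$ too.

Conversely, let all three be Vandermonde on $x$. After changes of basis, the entries of the array are the moments $\mu_j=\sum_s\lambda_sx_s^j$, $0\le j\le2r-2$, where all $\lambda_s\ne0$. The Jacobian of $(\lambda,x)\mapsto(\mu_0,\dots,\mu_{2r-1})$ is a nonzero multiple of a confluent Vandermonde determinant. Varying only $\mu_{2r-1}$ therefore gives infinitely many solutions. ∎

*Proof of Theorem 2(ii).* Now $I+J=r+1$. By (4), the matrices $\mathbf a_s\mathbf b_s'$ are a basis of the span of the slices. As in Jiang and Sidiropoulos (2004), the solutions correspond to the bases of this span that consist of rank-1 matrices. So uniqueness fails exactly when $\mathbf A\operatorname{diag}(t)\mathbf B'$ has rank 1 for some $t$ with $\omega(t)\ge2$. By (4), such a $t$ has no zeros. For $u=t^{-1}$, the rank equals $I-\dim(\mathcal A\cap u\mathcal B^\perp)$. Since $\dim\mathcal B^\perp=I-1$, it is 1 exactly when $u\mathcal B^\perp\subset\mathcal A$. This is the stated system. ∎

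**Example 1. $3\times3\times5$ arrays with $r=5$**

In the first example of Stegeman and Ten Berge (2006), both null spaces contain $(1,1,1,-1,0)$. Their second basis vectors are $(1,2,3,0,-1)$ and $(1,3,5,0,-1)$. The solutions $u$ are the multiples of $(1,-2,1,0,-4)$, and the zero entry accounts for uniqueness.

**Example 2. $3\times4\times4$ arrays with $r=5$**

Five points in general linear position in the plane lie on a smooth conic, so $\mathbf A$ is Vandermonde on some $x$. So are $\mathbf B$ and $\mathbf C$, having rank $r-1$. Hence no solution with these ranks and k-ranks is unique, although the numerical experiments of Stegeman and Ten Berge (2006) suggested uniqueness. For generic solutions this also follows from Abo et al. (2009).

## 5. Construction of the curve

From here on we work over $\mathbb C$. A real solution that is not unique is also not unique over $\mathbb C$. We begin with three lemmas. The first uses the maximal rank argument of Flanders (1962), and the other two use Castelnuovo's method of hyperplane sections.

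**Lemma 2.** *If $\mathcal N\subset\mathcal{VW}$ has codimension less than $\dim\mathcal V$, then $z^2\mathcal W\subset\mathcal{VN}$ for some nonzero $z\in\mathcal V$.*

*Proof.* Multiplication by $w\in\mathcal W$ gives a map $\mu_w:\mathcal V\to\mathcal{VW}/\mathcal N$. Choose $w_0$ for which its rank is maximal, and $z\ne0$ in its kernel. Then $\mu_w(z)$ lies in the image of $\mu_{w_0}$ for every $w$, since otherwise $\mu_{w_0+\varepsilon w}$ would have larger rank for small $\varepsilon\neq0$. Thus $zw\in\mathcal Vw_0+\mathcal N$. Multiply by $z$ and use $zw_0\in\mathcal N$. ∎

A finite-dimensional space $U$ of rational functions on a smooth projective curve defines a map to projective space. Its *degree* is $-\sum_p\min_{u\in U}\operatorname{ord}_pu$. For a birational map this is the degree of the image. We use the uniform position theorem: the monodromy group of a general hyperplane section of an irreducible curve is the full symmetric group (Arbarello et al., 1985, Chapter III, §1).

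**Lemma 3.** *Let $U,W$ be spaces of rational functions on an irreducible curve, both of dimension at least $g+3$, with $\dim UW\le\dim U+\dim W-1+g$. If $U$ defines a birational map, its degree is at most $\dim U-1+g$.*

*Proof.* Let $m=\dim U$ and let $\ell$ be the degree. A general $u\in U$ gives a hyperplane section $\Gamma$ of $\ell$ points. By uniform position, the rank of $U$ or $W$ on a subset of $\Gamma$ depends only on the size of the subset. So both restrictions to $\Gamma$ are MDS. That of $U$ has dimension $m-1$. That of $W$ has dimension at least $g+2$, because $\Gamma$ contains $m-1$ general points of the curve. By (4), their product has dimension at least $\min(\ell,m+g)$. The kernel of the restriction of $UW$ contains $uW$. Hence $\min(\ell,m+g)\le m-1+g$. ∎

**Lemma 4.** *Let $m\ge g+3$, and let $Z_1,Z_2\subset\mathbb P^{m-1}$ be irreducible nondegenerate curves of degree at most $m-1+g$.*

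*(a) The normalization of $Z_1$ has genus at most $g$, and at most $g$ points of $Z_1$ have several preimages in it.*

*(b) If the curves share $3m+6g$ points, they are equal.*

*(c) If $m\ge g+4$ and they share $m+9g+12$ points in general linear position, they are equal.*

*Proof.* (a) The degree is less than $2(m-1)$, so the hyperplane bundle is nonspecial by Clifford's theorem. Riemann–Roch then bounds the genus by $g$. If $g+1$ points had several preimages, a hyperplane through them and $m-g-2$ other points would pull back to at least $m+g$ points, exceeding the degree.

(b) Suppose the curves differ and share $N$ points. Let $e$ be the sum of their degrees. A general hyperplane meets each curve in at most $2(m-2)$ points in general linear position. Such a set, and each of its subsets, is cut out by quadrics (Harris, 1992, Theorem 1.4). Products of two quadrics therefore separate each of the $e$ points from the rest. So the Hilbert function of the section is $e$ in degrees at least 4, and it is at least $m-1$ in degrees 1, 2 and 3. It is a lower bound for the first difference of the Hilbert function $h$ of $Z_1\cup Z_2$. For large $k$ this gives

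$$1+3(m-1)+(k-3)e\le h(k)\le ke+2-N,$$

where the second inequality holds because the restrictions of a form to the two curves agree at $N$ points. Hence $N\le3m+6g-2$.

(c) Take $m$ common points as coordinate points. Project onto any $j$ coordinates, where $j=g+3$ or $g+4$. On either curve the projection has degree at most $j-1+g<2(j-1)$, so it is birational onto its nondegenerate image. The other $9g+12$ common points have distinct images, so the two image curves coincide by (b). Fix $g+3$ coordinates and add the others one at a time. This shows that each coordinate ratio is the same rational function on the common image in $\mathbb P^{g+2}$. Hence $Z_1=Z_2$. ∎

We can now construct the curve. Put

$$v=10g+10,\qquad d=v-1+g=11g+9.$$

**Proposition.** *Let $\mathcal C\subset\mathbb C^n$ be the MDS row space of a matrix of rank $K$ with columns $\mathbf c_s\in\mathbb P^{K-1}$, where $\min(K,n-K)\ge143d$. Let $\mathcal V\ni1$ have dimension $v$, and let $q_s\in\mathbb P^{v-1}$ be the columns of a basis matrix of $\mathcal V$. Suppose that $\omega(y)>d$ for all nonzero $y\in\mathcal V$, and that*

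$$\dim\mathcal{VC}\le K+d.$$

*Then there are an irreducible nondegenerate curve $Z\subset\mathbb P^{v-1}$ of degree at most $d$, with normalization $\nu:Y\to Z$, and a map $\gamma:Y\to\mathbb P^{K-1}$, birational onto a nondegenerate curve of degree at most $K-1+g$. For all but at most $4g$ indices $s$, some $p\in Y$ satisfies $\nu(p)=q_s$ and $\gamma(p)=\mathbf c_s$.*

*Proof.* We record three facts.

(F1) A nonzero $y\in\mathcal V$ has at most $d$ zeros. This follows from (5).

(F2) Any $N$ indices give at least $N-g$ distinct points $q_s$. Otherwise some $j\le g+1$ points carry $j+g+1$ indices. A hyperplane through them and the points of $v-1-j$ further indices then contradicts (F1). In particular, at most $2g$ indices share their point with another index.

(F3) Every nonzero subspace $\mathcal X\subset\mathcal C$ contains a vector $w\ne0$ such that $\dim\mathcal{UX}\ge\dim\mathcal X-1+\dim\mathcal Uw$ for all $\mathcal U\ni1$. Indeed, take $\dim\mathcal X-1$ coordinates that are independent on $\mathcal X$, let $w$ vanish there, and restrict $\mathcal{UX}$ to them. Since $\omega(w)>n-K$, (F1) gives $\dim\mathcal Vw=v$. Hence $\dim\mathcal{VX}\ge\dim\mathcal X+v-1$.

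*Step 1: the powers of $\mathcal V$ grow slowly.* We use the argument of Petridis (2012); see Beck and Lecouvey (2017) for its use in algebras. Choose a nonzero $\mathcal X\subset\mathcal C$ minimizing $\kappa=\dim\mathcal{VX}/\dim\mathcal X$. Then $1\le\kappa\le1+d/K$. For a space $\mathcal U$ with basis $u_1,u_2,\dots$, put

$$\mathcal X_i=\Big\{w\in\mathcal X:\ u_iw\in\sum_{j<i}u_j\mathcal X\Big\}.$$

Since $u_i\mathcal{VX}_i\subset\sum_{j<i}u_j\mathcal{VX}$, we have

$$\dim\mathcal{UVX}\le\sum_i(\dim\mathcal{VX}-\dim\mathcal{VX}_i)\le\kappa\sum_i(\dim\mathcal X-\dim\mathcal X_i)=\kappa\dim\mathcal{UX}.$$

Hence $\dim\mathcal V^k\mathcal X\le\kappa^k\dim\mathcal X$. With $w$ as in (F3), it follows that

$$\dim\mathcal V^kw\le1+K\big((1+d/K)^k-1\big).$$

For $k\le5$ this is at most $1+kd+11d^2/K\le kd+g+2$.

Until the end of Step 2, restrict all vectors to the support $\Gamma$ of $w$. Then $|\Gamma|>143d$, the space $\mathcal V$ still has dimension $v$, and

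$$\dim\mathcal V^2<3d,\qquad\dim\mathcal V^5\le56g+47. \tag{6}$$

Choose $H\subset\Gamma$ of size $\dim\mathcal V^5$ such that $\mathcal V^5$ restricts injectively to $H$. By (F1), there is a set $L\subset\Gamma\setminus H$ of $v-1$ coordinates that are independent on $\mathcal V$. Let $x\in\mathcal V$ be nonzero and vanish on $L$. It has at most $g$ zeros in $H$, so multiplication by $x$ has a kernel of dimension at most $g$ on $\mathcal V^5$.

Put $\mathcal N_j=\mathcal V+x\mathcal V+\dots+x^j\mathcal V$. The restriction of $\mathcal N_{j+1}$ to $L$ is onto and annihilates $x\mathcal N_j$. So $\dim\mathcal N_{j+1}\ge\dim\mathcal N_j+v-1-g$ for $j\le3$, and $\dim\mathcal N_4\ge46g+46$. By (6), $\mathcal N_4$ has codimension less than $v$ in $\mathcal V^5$. Lemma 2 gives a nonzero $z\in\mathcal V$ with $z^2\mathcal V^4\subset\mathcal{VN}_4$. Therefore $\mathcal M=\mathbb C1+z^2\mathcal V^2$ has dimension $\rho\le3d$ and satisfies

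$$\mathcal M^2\subset\mathcal M+x\mathcal M+\dots+x^4\mathcal M. \tag{7}$$

*Step 2: a curve through many of the $q_s$.* Let $m_1=1,m_2,\dots,m_\rho$ be a basis of $\mathcal M$. By (7), we can write $m_im_j=\sum_lf_{ij}^l(x)m_l$ with polynomials of degree at most 4, where $f_{ij}^l=f_{ji}^l$ and $f_{1j}^l=\delta_{jl}$. On the free $\mathbb C[T]$-module $P$ with basis $e_1,\dots,e_\rho$, define

$$e_ie_j=\sum_lf_{ij}^l(T)e_l. \tag{8}$$

This product is commutative, but it need not be associative. Let $P_1$ be the submodule generated by all $[a,b,c]=(ab)c-a(bc)$, and put $P_2=P_1+PP_1$. The identity $a(bc)=(ab)c-[a,b,c]$, with $c\in P_1$, shows that $P_2$ is an ideal. So $R=P/P_2$ is a commutative associative algebra, finite over $\mathbb C[T]$. Each $s\in\Gamma$ gives a point of $\operatorname{Spec}R$, by sending $T$ to $x_s$ and $e_i$ to $(m_i)_s$.

As a module, $P_2$ is generated by the $[e_i,e_j,e_k]$ and the $e_l[e_i,e_j,e_k]$. Their coefficients have degree at most 12. By the Smith normal form, the torsion submodule of $R$ has dimension at most $12\rho$. An isolated point gives a finite-dimensional direct factor of $R$, so $\operatorname{Spec}R$ has at most $12\rho$ isolated points.

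The other irreducible components are curves, finite over the $T$-line, of degrees $\delta_1,\delta_2,\dots$ with sum at most $\rho$. On the smooth projective model of such a curve, the $e_i$ have poles only where $T$ does. If $T$ has a pole of order $\tau$, and $\mu$ is the largest pole order of the $e_i$ there, then (8) gives $2\mu\le4\tau+\mu$. So the span of the $e_i$ has degree at most $4\delta_j$ on the $j$th curve.

The subspace $z^2\mathcal V\subset\mathcal M$ defines a map to $\mathbb P^{v-1}$ on the part of $\operatorname{Spec}R$ where $z^2\ne0$. It sends the point of index $s$ to $q_s$. Each curve meeting that part is sent to a point or to a curve of degree at most $4\delta_j$. By (F1) and (F2), the indices $s\in\Gamma$ with $z_s\ne0$ give more than $141d$ distinct points $q_s$. At most $13\rho\le39d$ of them come from isolated points or contracted curves. So more than $102d$ lie on irreducible curves of total degree at most $12d$.

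We now discard the degenerate curves. Each one of degree at least $v/4$ forms a group by itself. Collect the others in groups of total degree in $[v/4,v/2)$, with at most one smaller group left over. An irreducible curve of degree $e$ spans a vector space of dimension at most $2e$, so every group lies in a hyperplane. There are at most $48d/v+1<54$ groups, and by (F1) they contain fewer than $54d$ of the points. More than $48d$ points remain. Hence some irreducible nondegenerate curve $Z$, of degree $e\le12d$, contains more than $4e$ distinct points $q_s$.

*Step 3: the vectors of $\mathcal C$ as functions on $Z$.* We return to all $n$ coordinates. Let $\mathbb F$ be the function field of $Z$. For $y\in\mathcal V$, let $\tilde y\in\mathbb F$ be the ratio of the linear forms corresponding to $y$ and to $1$. These functions form a $v$-dimensional space $\tilde{\mathcal V}$ that generates $\mathbb F$. We construct a linear map $\theta:\mathcal{VC}\to\mathbb F$, nonzero on $\mathcal C$, such that

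$$\theta(yw)=\tilde y\,\theta(w)\qquad(y\in\mathcal V,\ w\in\mathcal C). \tag{9}$$

For any set $D$ of $K$ indices, let $w^i$, $i\in D$, be the basis of $\mathcal C$ that restricts to the unit vectors on $D$. For nonempty $S\subset D$, let $\mathcal C_S$ be the span of the $w^i$ with $i\in S$, and put $\varphi(S)=\dim\mathcal{VC}_S-|S|$. The space $\mathcal{VC}_S$ vanishes on $D\setminus S$, so $\varphi$ is nondecreasing. Together with (F3), this gives $v-1\le\varphi(S)\le v-1+g$.

Call $S$ *closed* if adding any single index leaves $\varphi$ unchanged. Every nonempty $S$ can be made closed by adding at most $g$ indices. For closed $S$ and $i\in D\setminus S$ we have $\mathcal{VC}_{S\cup\{i\}}=\mathcal{VC}_S\oplus\mathbb Cw^i$. Comparing $i$th entries gives

$$yw^i\in\mathcal{VC}_S\qquad\text{whenever }y\in\mathcal V,\ y_i=0. \tag{10}$$

In particular, $\mathcal{VC}$ is the direct sum of $\mathcal{VC}_S$ and the lines $\mathbb Cw^i$, $i\in D\setminus S$.

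Choose a set $G$ of $4e+1$ indices with distinct $q_s\in Z$. By Bézout's theorem, a function on $Z$ that is a polynomial of degree at most 4 in the $\tilde y$ is determined by its values at these points. Choose $D$ disjoint from $G$, a closed $S$ with $|S|\le g+1$, and $j\in S$. The vector $w^j$ has no zero outside $D$, and $\mathcal Vw^j$ has codimension at most $2g<v$ in $\mathcal{VC}_S$. By Lemma 2, some nonzero $t\in\mathcal V$ satisfies $t^2\mathcal{VC}_S\subset\mathcal V^3w^j$.

For $u\in\mathcal{VC}_S$ we can thus define $\theta(u)$ as the polynomial function of degree at most 3 with the values $t_s^2u_s/w^j_s$, $s\in G$. Then $\theta(w^j)=\tilde t^{\,2}\ne0$. Comparing values on $G$ proves (9) for $w\in\mathcal C_S$. For $i\in D\setminus S$, and $y,h\in\mathcal V$ vanishing at $i$, it also proves $\tilde h\,\theta(yw^i)=\tilde y\,\theta(hw^i)$, where both sides are defined by (10). So we may put $\theta(w^i)=\theta(yw^i)/\tilde y$ for any such $y\ne0$. This extends $\theta$ to $\mathcal{VC}$. Writing a general $y$ as $(y-y_i1)+y_i1$ gives (9).

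*Step 4: the degrees.* Spaces of rational functions satisfy $\dim UW\ge\dim U+\dim W-1$, as one sees from their orders of vanishing at a point. If $\theta$ had a nonzero kernel $\mathcal X$ on $\mathcal C$, then (9) and (F3) would give

$$\dim\mathcal{VC}\ge\dim\mathcal{VX}+\dim\tilde{\mathcal V}\theta(\mathcal C)\ge K+2(v-1)>K+d.$$

So $\theta$ is injective on $\mathcal C$.

Take any $D$, and any $S\subset D$ with $|S|>d$. For $U=\theta(\mathcal C_S)$ we have $\dim\tilde{\mathcal V}U\le|S|+d<2\dim U$. Hence $U\cap\tilde yU\ne0$ for every $y\ne0$, and every $\tilde y$ is a ratio of elements of $U$. So $U$ defines a birational map, and Lemma 3 gives

$$\deg\theta(\mathcal C_S)\le|S|-1+g. \tag{11}$$

Let $\nu:Y\to Z$ be the normalization, and define $\gamma$ by the images under $\theta$ of the rows of the given matrix. The case $S=D$ gives the stated birationality and degree of $\gamma$. Lemma 3 with the two spaces exchanged gives $e\le d$.

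*Step 5: the exceptional indices.* It suffices to show that every set $E$ of $4g+1$ indices contains one for which the required $p$ exists. Choose $D\supset E$. Start with $d+1$ indices of $D\setminus E$ and enlarge this set to a closed $S$ with $|S\cap E|\le g$. Let $\lambda(p)$ be the least order at $p$ of a function in $\theta(\mathcal C_S)$.

By (11), the functions of order at least $\lambda(p)$ at every $p$ form a space of dimension at most $|S|+g$. As $\theta$ is injective on $\mathcal C$, at most $g$ of the $\theta(w^i)$, $i\in D\setminus S$, belong to it. By (F2), there is therefore an $i\in E\setminus S$ such that no other index has the point $q_i$, and $\operatorname{ord}_p\theta(w^i)<\lambda(p)$ for some $p$.

Suppose $j\in D\setminus S$ and $q_j\ne\nu(p)$. Choose $y\in\mathcal V$ whose linear form vanishes at $q_j$ but not at $\nu(p)$. Then $\tilde y$ has the least order at $p$ in $\tilde{\mathcal V}$. By (9) and (10), $\tilde y\,\theta(w^j)\in\tilde{\mathcal V}\theta(\mathcal C_S)$, so $\operatorname{ord}_p\theta(w^j)\ge\lambda(p)$.

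It follows that $\nu(p)=q_i$, and then that $\theta(w^i)$ has smaller order at $p$ than every other $\theta(w^j)$, $j\in D$. In the basis $(w^j)$, the point $\gamma(p)$ is thus the $i$th coordinate point, which is $\mathbf c_i$. ∎

## 6. Nonuniqueness for arrays with $r-K\ge1600(g+1)$

*Proof of Theorem 1.* By (2) and (3), we have $I=(r-J)+(r-K)+1-g\ge r-K$. Take $\mathcal V\subset\mathcal A$ from Lemma 1 with $v=10g+10$. Delete the at most $g$ coordinates where $\mathcal V$ vanishes, and divide $\mathcal V$ by one of its vectors without zeros. Its nonzero vectors have more than $r-K$ nonzero entries. Since $1599(g+1)\ge143d$, the Proposition applies to the restrictions of both $\mathcal B$ and $\mathcal C$.

By (F2), the two curves obtained in $\mathbb P^{v-1}$ share at least $r-10g$ distinct points. They are equal by Lemma 4(b). So $\beta$ and $\gamma$ are defined on the same curve $Y$, whose genus is at most $g$ by Lemma 4(a). By that lemma and (F2), at most $2g$ indices have a point $q_s$ with several preimages. Hence, for all but $g+8g+2g=11g$ indices, a single $p_s\in Y$ satisfies $\beta(p_s)=\mathbf b_s$ and $\gamma(p_s)=\mathbf c_s$.

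Repeat this with $\mathcal V\subset\mathcal B$. We obtain a curve $\hat Y$ with maps $\alpha$ and $\hat\gamma$. For all but $11g$ indices there is a point $\hat p_s$ with $\alpha(\hat p_s)=\mathbf a_s$ and $\hat\gamma(\hat p_s)=\mathbf c_s$.

The curves $\gamma(Y)$ and $\hat\gamma(\hat Y)$ share at least $r-22g\ge K+9g+12$ columns of $\mathbf C$. They are equal by Lemma 4(c). Both $Y$ and $\hat Y$ normalize this curve, so we may identify them in such a way that $\gamma=\hat\gamma$. By Lemma 4(a), $p_s=\hat p_s$ with at most $g$ further exceptions. The total number of exceptions is at most $23g$. ∎

Theorem 1 yields a rank test that involves only one component matrix.

**Corollary.** *Suppose that ranks and k-ranks coincide, $g\ge0$, and (3) holds. Reduce any one component matrix to $[\,\mathbf I\mid\mathbf M\,]$ by row operations, and let $\mathbf M_0$ consist of $m\ge1$ rows of $\mathbf M$. If*

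$$\operatorname{rank}(\mathbf M_0\bullet\mathbf M_0)>2m-1+48g, \tag{12}$$

*then the solution is unique.*

*Proof.* Suppose the conclusion of Theorem 1 holds, with $n_1$ exceptional indices in the identity block and $n_2$ in $\mathbf M$. The $m$ chosen rows vanish at the other columns of the identity block. So they correspond to sections of a line bundle of degree at most $m-1+g+n_1$. The pairwise products of these sections span at most $2(m-1+g+n_1)+1$ dimensions. The exceptional columns of $\mathbf M$ add at most $n_2$ to the rank. As $n_1+n_2\le23g$, this contradicts (12). ∎

**Example 3. The bounds on genus and degrees are attained**

Let $I,J,K,r$ satisfy (3), and let $Y$ be any smooth curve of genus $g$, with canonical bundle $\Omega$. Line bundles $L_1,L_2,L_3$ of degrees $I-1+g$, $J-1+g$, $K-1+g$ embed $Y$ in $\mathbb P^{I-1}$, $\mathbb P^{J-1}$, $\mathbb P^{K-1}$. The images of a general set $D_1$ of $r$ points give three matrices whose ranks and k-ranks coincide.

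By (2), the bundle $L_1L_2L_3\Omega^{-1}(-D_1)$ has degree $r>2g$. So it has a section vanishing at a set $D_2$ of $r$ distinct points outside $D_1$, and $L_1L_2L_3\cong\Omega(D_1+D_2)$. A product of sections of the three bundles is then a differential with at most simple poles on $D_1\cup D_2$. The residue theorem gives

$$\sum_{p\in D_1}\lambda_p\,\alpha(p)\otimes\beta(p)\otimes\gamma(p)=-\sum_{p\in D_2}\lambda_p\,\alpha(p)\otimes\beta(p)\otimes\gamma(p)$$

with all $\lambda_p\ne0$. This is the usual duality of algebraic geometry codes. The solution on the left is not unique. By Lemma 4(c), any curve satisfying Theorem 1 for it has the same three images as $Y$. So none of the bounds on genus and degrees can be lowered.

**Example 4. A linear lower bound on $r-K$ is needed**

Let $r-K=g$, so that $I+J=r+1$. Take a generic $I\times(r+1)$ matrix, and a $J\times(r+1)$ matrix whose rows span its null space. Delete the last column of each to obtain $\mathbf A$ and $\mathbf B$. Then $\sum_{s=1}^{r+1}\mathbf a_s\mathbf b_s'=\mathbf 0$. Using this relation to eliminate $\mathbf a_1\mathbf b_1'$ gives a second solution for every $\mathbf C$ of rank and k-rank $K$.

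Now fix $g$ and an $m$ with $m(m+1)/2>2m-1+48g$. Take $I=\lfloor r/2\rfloor$ with $r$ large. The generic matrix $\mathbf A$ satisfies (12), so by the proof of the Corollary the conclusion of Theorem 1 fails. Hence (3) cannot be replaced by $r-K\ge g$.

## 7. Discussion

When ranks and k-ranks coincide and (3) holds, the amount by which Kruskal's condition is missed bounds the genus of a curve carrying nearly all components of any nonunique solution. This concerns every solution, including those that occur with probability zero. For $n\times n\times n$ arrays it covers values of $g$ up to about $n/3200$.

For $g=0$, Theorem 2 is necessary and sufficient. For $g\ge1$, Theorem 1 gives only a necessary condition for nonuniqueness: it does not involve the weights of the components, and in Example 3 these were chosen to fit the residues. We have not tried to optimize the constants 1600 and 23, and their best values remain open.
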